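# Boosting, Model Selection, the Trace and the Step-Size

Claude

*Autonomous unpublished manuscript*

## Abstract

$L_2$Boosting is often stopped by a model selection criterion in which the trace of the boosting operator stands for the degrees of freedom. The trace ignores the search over base learners and can fall far below the true degrees of freedom. We determine the step-sizes for which such rules can nevertheless be trusted. Suppose that $M$ iterations are run with a step-size of at most $M^{-1/2}$, or with decreasing step-sizes $t^{-1/2}$. Then a trace penalty with a logarithmic multiplier satisfies an oracle inequality with leading constant one. Nothing is assumed about the design or the regression function, and the base learners may be linear fits, smoothing splines or small trees.

The exponent $1/2$ is sharp. For larger step-sizes, including the customary $\nu=0.1$, we construct Gaussian linear models in which $L_2$Boosting fits almost all of the noise while the trace stays below $3\sqrt n$. In these models $AIC_c$, $BIC$, $gMDL$ and every $FPE$ criterion with multiplier $o(\sqrt n)$ are inconsistent, although the boosting path contains a consistent estimator.

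## 1 Introduction

$L_2$Boosting (Friedman, 2001; Bühlmann and Yu, 2003), known for a fixed dictionary as matching pursuit (Mallat and Zhang, 1993), has one essential tuning parameter, the number of iterations. Bühlmann (2006) and Bühlmann and Yu (2005) proposed to choose it without cross-validation. They write the fit after $m$ iterations as $\mathcal B_mY$ and insert $\mathrm{trace}(\mathcal B_m)$ for the model dimension in $AIC_c$, $BIC$, $FPE$ or $gMDL$. Their analysis of the orthogonal case suggests that any small step-size will do, and they use $\nu=0.1$.

Since $\mathcal B_m$ depends on $Y$, the theory of linear smoothers does not justify this proposal. Hastie (2007) gave examples in which the trace seriously underestimates the degrees of freedom. In their rejoinder, Bühlmann and Hothorn (2007) turned to the size of the active set for linear models, and noted that they had no better formula for other base learners. To our knowledge, it has remained open whether the trace gives a valid stopping rule for general designs.

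The available guarantees concern other rules. Bühlmann (2006) proves consistency for a sufficiently slowly growing number of iterations. Luo, Spindler and Kück (2016) obtain rates under conditions on the design, and Su, Li and Liu (2026) stop when the largest residual correlation reaches a noise threshold. The closest results are for the orthogonal greedy algorithm (Ing and Lai, 2011; Stankewitz, 2022). In particular, Stankewitz proves a general oracle inequality with leading constant 7 and a remainder of order $m\log(p)/n$, plus the error in estimating the noise level. There the operator is a projection whose trace is the number of selected variables. For $L_2$Boosting it is built from non-commuting factors, and its trace may be arbitrarily small compared with that number.

We give a positive and a negative answer, separated by the step-size. Theorem 1 shows that the trace is a valid penalty on every design when $\nu^2M$ is bounded. This holds even though the trace can still miss a whole interpolation of the noise (section 3.3). Theorem 2 shows that when $\nu^2M$ exceeds a fixed power of $n$, all the proposed criteria can fail completely, and logarithmic corrections do not help. Thus a square-summability condition on the steps, like the one Zhang and Yu (2005) use for numerical convergence, also governs model selection.

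## 2 $L_2$Boosting and its operator

We observe
$$Y=f+\varepsilon\in\mathbb R^n,\qquad \mathbb E\,e^{\langle x,\varepsilon\rangle}\le e^{\sigma^2\|x\|^2/2}\quad\text{for all }x\in\mathbb R^n, \tag{1}$$
where $f$ is arbitrary and $\|\cdot\|$ is the Euclidean norm. The predictors are fixed, or conditioned upon.

### 2.1 Base procedures

A base procedure chooses among nonrandom symmetric hat matrices $\mathcal H_1,\dots,\mathcal H_p$ with eigenvalues in $[0,1]$.

*Componentwise linear least squares.* Here $\mathcal H_j$ projects onto the $j$th column of the design.

*Componentwise smoothing splines and pairwise thin plate splines.* Here $\mathcal H_j$ is the smoother for one variable or one pair of variables.

*Stumps and exhaustively fitted small trees.* Here $\mathcal H_j$ projects onto the vectors that are constant on the cells of a partition. Only the logarithm of the number of partitions will matter.

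### 2.2 The algorithm

Fix step-sizes $\nu_1,\dots,\nu_M\in(0,1]$.

**Step 1 (initialization).** Put $\hat F_0=0$ and $r_0=Y$.

**Step 2 (selection).** In iteration $t$, let $H_t$ be one of the $\mathcal H_j$ that minimizes $\|(I-\nu_t\mathcal H_j)r_{t-1}\|$.

**Step 3 (update).** Put $\hat F_t=\hat F_{t-1}+\nu_tH_tr_{t-1}$ and $r_t=Y-\hat F_t$. Return to Step 2 if $t<M$.

For projections, Step 2 is the usual selector. For other smoothers it compares the learners after the step actually taken, whereas Bühlmann and Yu (2005) compare them after a full step.

We have $\hat F_m=\mathcal B_mY$, where
$$\mathcal B_m=I-R_m,\qquad R_m=(I-\nu_mH_m)\cdots(I-\nu_1H_1).$$
Write
$$k_m=\mathrm{trace}(\mathcal B_m),\qquad RSS_m=\|r_m\|^2,\qquad \ell_m=\|\hat F_m-f\|^2 .$$
Each factor of $R_m$ is a contraction. Hence $k_m\ge0$ and $RSS_m$ is non-increasing.

## 3 Model selection with small steps

### 3.1 An oracle inequality for every design

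The $FPE$ rule of Bühlmann and Yu (2005) is
$$\hat m\in\arg\min_{0\le m\le M}\{RSS_m+\gamma\,\mathrm{trace}(\mathcal B_m)\}. \tag{2}$$
Let $T_t=\nu_1+\dots+\nu_t$. For $0<\alpha<1$, define
$$\Lambda=\Big(1+\max_{t\le M}\nu_tT_t\Big)\big(1+\log(1+T_M)\big),\qquad \gamma_0=1152\,\sigma^2\Lambda\log(3np/\alpha).$$

**Theorem 1.** *Consider the model (1) with any $f$ and any base procedure from section 2.1. With probability at least $1-\alpha$, for all $\gamma\ge\gamma_0$, the rule (2) satisfies*
$$\|\hat F_{\hat m}-f\|^2\le\min_{0\le m\le M}\Big\{\|\hat F_m-f\|^2+2\gamma\,\mathrm{trace}(\mathcal B_m)\Big\}. \tag{3}$$

All proofs are in section 6. We have not optimized the constants. For a constant step-size, $\max_t\nu_tT_t=\nu^2M$. For $\nu_t=t^{-1/2}$ this maximum is at most 2. Therefore
$$\gamma_0=O\big(\sigma^2\log(np/\alpha)\log M\big)\qquad\text{if }\nu\le M^{-1/2}\text{ or }\nu_t=t^{-1/2}.$$

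A logarithm of the dimension is unavoidable, as in subset selection (Foster and George, 1994). Indeed, take the identity design, Gaussian errors and $f=0$. Then (3) forces $\hat m=0$, which requires $\gamma\ge\max_i\varepsilon_i^2\sim2\sigma^2\log n$.

Theorem 1 rests on the following bound for the noise fitted between two iterations.

**Proposition 1.** *With probability at least $1-\alpha$, for all $0\le s<m\le M$,*
$$4\langle\varepsilon,\hat F_m-\hat F_s\rangle^2\le\gamma_0\,\mathrm{trace}(\mathcal B_m)\,(RSS_s-RSS_m). \tag{4}$$

### 3.2 Unknown variance and consistency

The noise level need not be known. Let $\mathcal M=\{m\le M:\tau k_m\le n\}$, and let $\tilde m$ minimize the $BIC$-type criterion
$$\log(RSS_m/n)+\tau k_m/n,\qquad m\in\mathcal M. \tag{5}$$

**Corollary 1.** *On the event of Theorem 1, if $\tau\|\varepsilon\|^2/n\ge9\gamma_0$, then*
$$\ell_{\tilde m}\le29\min_{m\in\mathcal M}\{\ell_m+\tau k_m\|\varepsilon\|^2/n\}.$$

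For i.i.d. $\mathcal N(0,\sigma^2)$ errors, the choice $\tau=18\gamma_0/\sigma^2$ does not involve $\sigma$. It meets the condition with probability at least $1-e^{-n/16}$.

**Corollary 2.** *Use componentwise linear least squares, with $f=\mathbf X\beta$ and columns of squared norm $n$. Let $\gamma\ge\gamma_0$ and $T_M\ge2n\|\beta\|_1^2/\gamma$. On the event of Theorem 1,*
$$n^{-1}\ell_{\hat m}\le4\|\beta\|_1^{5/3}(\gamma/n)^{1/6}.$$

For example, take $\nu_t=t^{-1/2}$, $M=n^2$, $\alpha=1/n$ and $\gamma=\gamma_0$. The stopped estimator is then consistent on every design, provided that $\|\beta\|_1$ is bounded and $\log p=o(n/\log n)$.

### 3.3 The trace does not measure all the noise that is fitted

One might try to prove Theorem 1 by showing that the trace is within logarithmic factors of the true degrees of freedom. This is false, even for small steps.

Let $e_1,\dots,e_n$ be the standard basis. Take the predictors $e_1\pm\mu e_i$ for $i\ge2$, standard Gaussian errors, $f=(n/\mu)e_1$, $\nu=n^{-2}$ and $M=n^4$. Each iteration moves the largest in modulus of the last $n-1$ residuals towards zero. As $\mu\to0$, the $t$th move tends to $\nu n(1-\nu)^{t-1}\le1/n$. These moves add up to almost $n$, while $\sum_i|\varepsilon_i|\sim n\sqrt{2/\pi}$. So for small $\mu$, with probability tending to one, $\hat F_M$ reproduces $n-1$ pure noise observations to within $2/n$. Yet $\mathcal B_M\to\{1-(1-\nu)^M\}e_1e_1^T$, which has trace below one.

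Here the noise is fitted while a strong signal is still being removed, so stopping earlier would not help. This is why the decrease of $RSS$ appears in (4).

## 4 The role of the step-size

Besides (2) and (5), we consider the other criteria of Bühlmann and Yu (2005):
$$AIC_c=\log\frac{RSS_m}n+\frac{1+k_m/n}{1-(k_m+2)/n},\qquad BIC=\log\frac{RSS_m}n+\frac{k_m\log n}n,$$
$$gMDL=\log S_m+\frac{k_m}n\log\frac{\|Y\|^2-RSS_m}{k_mS_m},\qquad S_m=\frac{RSS_m}{n-k_m}.$$
Each is minimized over those $1\le m\le M$ for which it is defined.

**Theorem 2.** *Fix $A>0$, and let the constant step-size $\nu=\nu_n$ and the number of iterations $M$ satisfy*
$$n^{-A}\le\nu\le1/4,\qquad \nu^2M\ge n^{14}.$$
*There are nonrandom designs with $\log p=O(\log^3n)$, and signals $f=\mathbf X\beta$ with $O(\sqrt n)$ nonzero coefficients and $\|f\|\le n^{O(1)}$, with the following properties. For $\varepsilon\sim\mathcal N(0,I)$ and componentwise linear least squares, with probability tending to one there are $m_1<m_2\le M$ such that*
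$$\ell_{m_1}=O(n/\log n),\qquad RSS_{m_2}=O(n/\log^2n),\qquad \max_{m\le m_2}\mathrm{trace}(\mathcal B_m)\le3\sqrt n. \tag{6}$$
*If $\hat m$ is chosen by $AIC_c$, $BIC$, $gMDL$, by (2) with $0\le\gamma=o(\sqrt n)$, or by (5) with $0\le\tau=o(\sqrt n)$, then*
$$n^{-1}\|\hat F_{\hat m}-f\|^2\to1\quad\text{in probability.}$$

The selected estimator is thus asymptotically no better than $Y$ itself, while the right-hand side of (3) is $o(n)$.

The two theorems locate the threshold. Let $\nu=M^{-a}$, with $M$ polynomial in $n$. For $a\ge1/2$, a multiplier of order $\log(np)\log n$ works on every design. For $0<a<1/2$ and $M\ge n^{14/(1-2a)}$, there are designs on which every multiplier polynomial in $\log(np)$ fails. The same failure occurs for each fixed $\nu\le1/4$.

The reason is that discrete steps leave an oscillation in the residual, and this oscillation can store information. In our design it keeps the algorithm cycling through one group of about $\sqrt n$ predictors for a long time, although other groups fit the noise equally well. Each predictor in the group has been chosen to match a separate piece of noise. The group as a whole, however, adds essentially one direction to those already fitted, and the trace counts only that direction.

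## 5 Conclusions

The trace of the boosting operator can replace cross-validation on every design, in the sense of (3), after two modifications. Its multiplier must be logarithmic, and the step-sizes must be of order $M^{-1/2}$ or $t^{-1/2}$. With a fixed step-size, no logarithmic multiplier gives such a guarantee.

Theorem 2 is a worst-case statement. It uses strongly collinear predictors, a strong signal and many iterations, and it does not say that $\nu=0.1$ performs badly on typical data. We do not know whether the factor $\log(1+T_M)$ in Theorem 1 is needed. Our results also do not cover the MS-$L_2$Boosting of Bühlmann and Yu (2005), which uses the trace to select the learners. Lemmas 2 and 3 below apply to it, but Lemma 1 uses the greedy selector.

## 6 Proofs

Let $q_t=r_{t-1}^TH_tr_{t-1}$ and $\phi_t=\max_jr_{t-1}^T\mathcal H_jr_{t-1}$. By Step 2,
$$RSS_{t-1}-RSS_t=\max_j\big\{2\nu_tr_{t-1}^T\mathcal H_jr_{t-1}-\nu_t^2\|\mathcal H_jr_{t-1}\|^2\big\}.$$
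Since $\mathcal H_j^2\preceq\mathcal H_j$, this lies between $\nu_t(2-\nu_t)\phi_t$ and $2\nu_tq_t$. Hence
$$(1-\nu_t/2)\phi_t\le q_t\le\phi_t,\qquad \nu_t\phi_t\le RSS_{t-1}-RSS_t. \tag{7}$$

The first lemma says that the boosting path is short when viewed at a coarse resolution. It is a discrete analogue of the smoothing estimate for convex gradient flows (Brezis, 1973). The comparison of later steps with an earlier greedy choice goes back to Jones (1987).

**Lemma 1.** *Let $0\le s<m\le M$ and $D=RSS_s-RSS_m$. The iterations $s+1,\dots,m$ can be divided into consecutive blocks $(a,b]$, each of total step-size at most 2, such that $\sum\|\hat F_b-\hat F_a\|\le3\sqrt{\Lambda D}$.*

*Proof.* For $t>a$, convexity of $r\mapsto r^TH_tr$ gives $2\langle H_tr_{t-1},r_a-r_{t-1}\rangle\le\phi_{a+1}-q_t$. With (7),
$$\|r_a-r_t\|^2-\|r_a-r_{t-1}\|^2\le\nu_t(\phi_{a+1}-q_t)+\nu_t^2q_t\le\nu_t\phi_{a+1}-\nu_t(1-\tfrac32\nu_t)\phi_t. \tag{8}$$

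Put $x_t=T_t-T_s$ and assign the interval $[x_{t-1},x_t)$ to iteration $t$. Draw $u$ uniformly from $[0,1)$. For $j\ge1$, start block $j$ at the iteration $t_j$ whose interval contains $u+j-1$, if there is one. The iterations before block 1 form block 0. Let $\Delta_j$ be the increment of $\hat F$ over block $j$.

Block 0 has total step-size at most 1, so $\|\Delta_0\|^2\le D$ by the Cauchy–Schwarz inequality and (7). Block $j\ge1$ has total step-size at most $1+\nu_{t_j}$. Summing (8) gives
$$\|\Delta_j\|^2\le(1+\nu_{t_j})\phi_{t_j}-\sum_{t\in\text{block }j}\nu_t(1-\tfrac32\nu_t)\phi_t .$$
Iteration $t$ starts a block $j\ge1$ with probability $\nu_t$, and then $j\le x_t+1$. The index of the block containing $t$ is the number of points $u,u+1,\dots$ in $[0,x_t)$, which has expectation $x_t$. Therefore
$$\mathbb E_u\sum_{j\ge1}j\|\Delta_j\|^2\le\sum_t\nu_t\phi_t\big\{(1+\nu_t)(x_t+1)-(1-\tfrac32\nu_t)x_t\big\}\le\tfrac52\Big(1+\max_t\nu_tT_t\Big)D .$$
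Fix a $u$ for which the sum is at most its expectation. Over the existing blocks, $\sum_{j\ge1}1/j\le1+\log(1+T_M)$. By Cauchy–Schwarz, $\sum_{j\ge0}\|\Delta_j\|\le\sqrt D+\sqrt{5\Lambda D/2}\le3\sqrt{\Lambda D}$. □

**Lemma 2.** *Let $H_t$, $a<t\le b$, be any symmetric matrices with eigenvalues in $[0,1]$. Put $h=\sum\nu_t$ and $A=\sum\nu_tH_t$. If $y_t=(I-\nu_tH_t)y_{t-1}$, then*
$$y_a^TAy_a\le(1+h)^2\big(\|y_a\|^2-\|y_b\|^2\big).$$

*Proof.* Let $E=\sum\nu_ty_{t-1}^TH_ty_{t-1}$. Then $E\le\|y_a\|^2-\|y_b\|^2$, and $\|y_t-y_a\|\le\sum_i\nu_i\|H_iy_{i-1}\|\le\sqrt{hE}$. The triangle inequality yields
$$(y_a^TAy_a)^{1/2}\le\sqrt E+\Big(\sum\nu_t\|y_{t-1}-y_a\|^2\Big)^{1/2}\le(1+h)\sqrt E.\qquad□$$

The next lemma writes a ridge hat matrix as a determinantal average of projections. This identity is known (see Dereziński, Khanna and Mahoney, 2020), and we include its short derivation. Put $\lambda=4\sigma^2\log(3np/\alpha)$, so that $\gamma_0=288\lambda\Lambda$.

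**Lemma 3.** *With probability at least $1-\alpha$, for all nonnegative combinations $A$ of $\mathcal H_1,\dots,\mathcal H_p$ and all $\theta>0$,*
$$\varepsilon^TA(\theta I+A)^{-1}\varepsilon\le\lambda\,\mathrm{trace}\{A(\theta I+A)^{-1}\}.$$

*Proof.* List an orthonormal eigenbasis of each $\mathcal H_j$, giving $np$ vectors. For a subset $S$ of the list, let $\Pi_S$ project onto its span. With an independent $g\sim\mathcal N(0,I)$, (1) gives
$$\mathbb E\,e^{\|\Pi_S\varepsilon\|^2/(4\sigma^2)}=\mathbb E\,e^{\langle\Pi_Sg,\varepsilon\rangle/(\sqrt2\sigma)}\le\mathbb E\,e^{\|\Pi_Sg\|^2/4}\le2^{|S|/2}.$$
By a union bound, the event
$$\|\Pi_S\varepsilon\|^2\le\lambda|S|\quad\text{for all }S \tag{9}$$
fails with probability at most $\sum_{i\ge1}(\sqrt2\alpha/3)^i/i!\le\alpha$.

Write $A/\theta=CC^T$, where the columns of $C$ are multiples of the listed vectors. We have $\det(I+CC^T)=\sum_S\det(C_S^TC_S)$. Appending any column $y$ to $C$ gives
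$$\det(I+CC^T)\{1+y^T(I+CC^T)^{-1}y\}=\sum_S\det(C_S^TC_S)\{1+\|y-\Pi_Sy\|^2\}.$$
So if $S$ is drawn with probability proportional to $\det(C_S^TC_S)$, then $\mathbb E_S\Pi_S=A(\theta I+A)^{-1}$. Only linearly independent sets are drawn, so $\mathbb E_S|S|$ is the trace of this matrix. Now average (9) over $S$. □

The event meant in Proposition 1, Theorem 1 and the corollaries is (9).

**Proof of Proposition 1.** Let $\kappa_t=\mathrm{trace}(I-R_tR_t^T)=2k_t-\|\mathcal B_t\|_F^2$. This is another classical notion of degrees of freedom (Buja, Hastie and Tibshirani, 1989). It is nonnegative and non-decreasing in $t$, so $\kappa_t\le2k_m$ for $t\le m$.

Take a block $(a,b]$ from Lemma 1. Put $\Delta=\hat F_b-\hat F_a$, $D_{ab}=RSS_a-RSS_b$, $A=\sum_{a<t\le b}\nu_tH_t$ and $J=A(\theta I+A)^{-1}$. We have $J\preceq I$, $J\preceq A/\theta$ and $I-R_aR_a^T\succeq0$. Lemma 2, applied to the columns of $R_a$, therefore gives
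$$\mathrm{trace}(J)=\mathrm{trace}\{J(I-R_aR_a^T)\}+\mathrm{trace}(R_a^TJR_a)\le2k_m+9(\kappa_b-\kappa_a)/\theta. \tag{10}$$

Let $\varepsilon'=(I-J)\varepsilon$, and note that $\|J\varepsilon\|^2+\varepsilon'^TA\varepsilon'/\theta=\varepsilon^TJ\varepsilon$. Since $\Delta=\sum\nu_tH_tr_{t-1}$, Cauchy–Schwarz and (7) show that
$$|\langle\varepsilon,\Delta\rangle|\le\|J\varepsilon\|\,\|\Delta\|+(\varepsilon'^TA\varepsilon')^{1/2}D_{ab}^{1/2}\le(\varepsilon^TJ\varepsilon)^{1/2}\big(\|\Delta\|^2+\theta D_{ab}\big)^{1/2}.$$
Insert Lemma 3 and (10), and take the infimum over $\theta$:
$$|\langle\varepsilon,\Delta\rangle|\le\sqrt\lambda\,\Big\{\sqrt{2k_m}\,\|\Delta\|+3\sqrt{(\kappa_b-\kappa_a)D_{ab}}\Big\}.$$
Now sum over the blocks, using Lemma 1 for the first term and Cauchy–Schwarz for the second. With $D=RSS_s-RSS_m$,
$$|\langle\varepsilon,\hat F_m-\hat F_s\rangle|\le\sqrt{2\lambda k_mD}\,(3\sqrt\Lambda+3)\le\sqrt{72\lambda\Lambda k_mD}.$$
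This is (4). □

**Proof of Theorem 1.** Fix $m$ and put $D=|RSS_m-RSS_{\hat m}|$. Since $\ell_t=\|\varepsilon-r_t\|^2$,
$$\ell_{\hat m}-\ell_m=RSS_{\hat m}-RSS_m+2\langle\varepsilon,\hat F_{\hat m}-\hat F_m\rangle .$$
If $\hat m<m$, then (2) gives $D\le\gamma k_m$. By (4), $\ell_{\hat m}-\ell_m\le D+\sqrt{\gamma k_mD}\le2\gamma k_m$.

If $\hat m>m$, then (2) gives $\gamma k_{\hat m}\le\gamma k_m+D$. By (4),
$$\ell_{\hat m}-\ell_m\le-D+\sqrt{\gamma k_{\hat m}D}\le(\gamma k_{\hat m}-D)/2\le\gamma k_m/2.\qquad□$$

**Proof of Corollary 1.** Suppose first that $RSS_{\tilde m}\ge\|\varepsilon\|^2/9$, so that $\gamma:=\tau RSS_{\tilde m}/n\ge\gamma_0$. For $m\in\mathcal M$,
$$RSS_m\ge RSS_{\tilde m}\,e^{\tau(k_{\tilde m}-k_m)/n}\ge RSS_{\tilde m}+\gamma(k_{\tilde m}-k_m).$$
The preceding proof used only this comparison, so $\ell_{\tilde m}\le\ell_m+2\gamma k_m$. Also $RSS_{\tilde m}\le e\,RSS_m\le2e(\|\varepsilon\|^2+\ell_m)$. As $\tau k_m\le n$, the claim follows with the constant $1+4e$.

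Otherwise $\ell_{\tilde m}\le\frac{16}9\|\varepsilon\|^2$, and it suffices to show that $\ell_m>\|\varepsilon\|^2/16$ for every $m$. If this failed for some $m$, we would have $m<\tilde m$, $RSS_m\le\frac{25}{16}\|\varepsilon\|^2$ and $\langle\varepsilon,r_m-r_{\tilde m}\rangle\ge(\frac34-\frac13)\|\varepsilon\|^2$. Then (4) would give $\gamma_0k_{\tilde m}\ge\frac49\|\varepsilon\|^2$. But $\gamma_0k_{\tilde m}\le\gamma_0n/\tau\le\frac19\|\varepsilon\|^2$. □

**Proof of Corollary 2.** We bound the right-hand side of (3) by the recursion of DeVore and Temlyakov (1996). Rescale the columns to unit vectors $x_j$, and put $b=\sqrt n\|\beta\|_1$, so that $\ell_0\le b^2$. If $\gamma\ge b^2$, take $m=0$ in (3).

Otherwise let $c_*=b(\gamma/b^2)^{5/12}\ge\sqrt\gamma$, $c_t=\max_j|\langle x_j,r_{t-1}\rangle|$ and $b_t=b+\sum_{i\le t}\nu_ic_i$. By (9), $|\langle x_j,\varepsilon\rangle|\le c_*/16$. The vector $f-\hat F_{t-1}$ has coefficients of $\ell_1$-norm at most $b_{t-1}$, so $\ell_{t-1}\le(c_t+c_*/16)b_{t-1}$. While $c_t\ge c_*$,
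$$\ell_{t-1}-\ell_t\ge\tfrac78\nu_tc_t^2\ge\tfrac23\ell_{t-1}\nu_tc_t/b_{t-1},$$
and hence $\ell_tb_t^{2/3}$ does not increase.

Let $m$ be the first index with $c_{m+1}<c_*$. The display shows that $T_m\le\frac87b^2/c_*^2<T_M$, so this index exists. From $\ell_mb_m^{2/3}\le b^{8/3}$ and $\ell_m\le2c_*b_m$ we get $\ell_m\le b^2(2c_*/b)^{2/5}$. Finally, $k_t-k_{t-1}=\nu_t\,\mathrm{trace}(H_tR_{t-1})\le\nu_t$, so $k_m\le T_m$. Together these give $\ell_m+2\gamma k_m\le4b^2(\gamma/b^2)^{1/6}$. □

**Proof of Theorem 2.** Dictionaries that steer matching pursuit along a prescribed path have been used for lower bounds on its rate (Livshitz and Temlyakov, 2003). Slightly lifted simplices give lower bounds for column subset selection (Deshpande et al., 2006). Our construction uses both devices. Throughout, $n$ is large and implied constants depend at most on $A$.

*Step 1: the design.* Put
$$d=\lceil\log^2n\rceil,\quad L=\lceil\sqrt n\rceil,\quad N=\Big\lfloor\frac{n-L}{Ld}\Big\rfloor,\quad K=NL,\quad s=2\sqrt{\log n},$$
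$$\eta=\nu n^{-3},\quad\delta^2=\nu n^{-13},\quad Z=\delta^{-4},\quad\mu=3s(K+1)/Z,\quad\vartheta=2\nu/(2-\nu).$$
Decompose $\mathbb R^n$ orthogonally into a space $U$ of dimension $L-1$, the span of a unit vector $e$, $K$ *blocks* $W_{l,i}$ of dimension $d$ ($1\le l\le N$, $i\in\mathbb Z_L$), and a remainder $W_0$ of dimension less than $Ld$. The blocks with the same $l$ form *group* $l$. Let $\mathcal N_{l,i}$ be a symmetric $\delta^2$-net of the unit sphere of $W_{l,i}$, with at most $2(3/\delta^2)^d$ points.

For $l=0,\dots,N$, choose a regular simplex $\{o_{l,i}:i\in\mathbb Z_L\}$ in $U$, centered at zero and with unit edges, such that:

* the $2(N+1)$ points $o_{l,0},o_{l,1}$ are at mutual distance one;
* any two of the $(N+1)L$ vertices have inner product at most $1/20$ in modulus.

To do this, assign disjoint pairs of vertices of one simplex to the indices $l$. For each $l$, apply to that simplex an independent uniformly random orthogonal map fixing the assigned pair. Every other vertex has a component $O(1/L)$ in the plane of the pair, and its remaining component is uniform on a sphere in dimension $L-3$. By concentration on the sphere, the second property fails with probability $O(n^2e^{-c_0L})$ for some $c_0>0$.

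The predictors are attached to directed edges $o\to o'$. They are the vectors $x=a+\delta b$, where $a=o-o'$ and $b$ is as follows.

| type | edge | $b$ |
|---|---|---|
| start | $o_{0,i}\to o_{0,i+1}$ | $(1+1/K)e+\mu\omega$, with $\omega$ in any of the nets |
| entry | $o_{0,0}\to o_{1,1}$ | $e/K+(1-\eta)\omega$, with $\omega\in\mathcal N_{1,1}$ |
| group $l\ge1$ | $o_{l,i}\to o_{l,i+1}$ | $e/K+\omega$, with $\omega\in\mathcal N_{l,i}$ |
| exit $l\ge1$ | $o_{l,0}\to o_{l+1,1}$, reading $N+1$ as 1 | $(1+1/K)e$ |

Then $\log p=O(\log^3n)$ and $\|x\|^2=1+O(\delta^2)$. We call the edges $o_{l,i}\to o_{l,i+1}$ *cycle* $l$, for $0\le l\le N$. Every $a$ is a unit vector. Its inner product is $1/2$ with the tail of its edge, $-1/2$ with the head, and at most $1/10$ in modulus with any other vertex.

The signal is $f=Z\{e+\delta\vartheta(1+1/K)o_{0,0}\}$. It lies in the span of the $2L$ start predictors belonging to one pair $\pm\omega$.

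We work on the event that every block of $\varepsilon$ has norm within $s$ of $\sqrt d$, that the component in $U\oplus\mathbb Re$ has squared norm at most $2L$, and that the component in $W_0$ has squared norm at most $2Ld$. Its probability tends to one by Gaussian concentration.

*Step 2: contraction along a cycle.* The vectors $a_i$ of a cycle are isometric to $(e_i-e_{i+1})/\sqrt2$ in $\mathbb R^L$. Thus
$$\Big\|\sum_iy_ia_i\Big\|^2=\tfrac12\sum_i(y_i-y_{i-1})^2,\qquad\sum_ia_ia_i^T\succeq8L^{-2}I\ \text{ on }U. \tag{11}$$
Apply Lemma 2 to $\lceil1/(\nu L)\rceil$ turns of the cycle, whose total step-size $h$ lies in $[1,L]$. The product of the matrices $I-\nu a_ia_i^T$ over these turns has squared norm on $U$ at most $1-8hL^{-3}(1+h)^{-2}\le1-2L^{-4}$. Since $L^5\le n^3$, the product over any $j$ consecutive edges of a cycle has norm on $U$ at most
$$\min\{1,\,2\exp(-\nu j/n^3)\}. \tag{12}$$

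*Step 3: one iteration.* Write the residual as
$$r=\delta v+ze+\sum w_{l,i}+w_0,\qquad v\in U.$$
Let $\rho_{l,i}=\|w_{l,i}\|$, with group means $\rho_l$ and overall mean $\bar\rho$. For an edge $E$, let $g_E$ be the largest value of $\langle b,r\rangle$ among its predictors.

We show that the selected predictors follow a directed walk from $o_{0,0}$. When the walk is at a vertex $o$ of cycle $l$, define
$$G=\begin{cases}z+z/K,&l=0,\\ \rho_l+z/K,&l\ge1,\end{cases}\qquad\xi=v-\vartheta Go .$$
Let $E_0$ be the cycle edge leaving $o$. Steps 4 and 5 verify inductively that, before each iteration under consideration, all $\rho_{l,i}\ge1/2$ and
$$z\ge\max(1,G/2),\quad\|\xi\|\le\frac{\nu G}{n^2},\quad\max_Eg_E\le G+\frac{\nu G}{n^2},\quad g_{E_0}\ge G-\frac{\nu G}{n^2}. \tag{13}$$

Assume this. The nets are symmetric, and every $b$ has $e$-coordinate at least $1/K$. So the predictors of an edge $E$ satisfy
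$$|\langle x,r\rangle|/\delta\le\max\{g_E+\langle a,v\rangle,\ g_E-2z/K-\langle a,v\rangle\}.$$
If $E$ does not leave $o$, this is at most $G+\max\{\vartheta G/10,\ \vartheta G/2-G/n\}+2\nu G/n^2$. The edge $E_0$ attains at least $G+\vartheta G/2-2\nu G/n^2$. The difference dominates the effect $O(\delta^2G)$ of normalizing the predictors.

Hence the selected predictor belongs to an edge $E$ leaving $o$, and it attains $g_E$. If two edges $E,E'$ leave $o$, then
$$E\text{ is selected whenever }g_E-g_{E'}>2\|\xi\|+O(\delta^2G). \tag{14}$$

The update subtracts $ca$ from $v$ and $\delta^2cb$ from the rest of $r$, where
$$c=\nu(\langle a,v\rangle+g_E)/\|x\|^2=\vartheta G+\nu\langle a,\xi\rangle+\nu(g_E-G)+O(\nu\delta^2G).$$
Here we used $\nu(1+\vartheta/2)=\vartheta$. By (13) and (14), $c=\vartheta G(1+o(1))$, so $z$ decreases. With primes denoting the new values,
$$\xi'=(I-\nu aa^T)\xi+\vartheta(G-G')o'+O\big(\nu|g_E-G|+\nu\delta^2G\big). \tag{15}$$

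If a block is updated, $w$ becomes $w-y\omega$, where $\|\omega-w/\|w\|\|\le\delta^2$ and $0<y=o(1)$. Its norm falls by $y(1+O(\delta^2))$ and its direction changes by $O(y\delta^2)$. The total decrease of a block norm is $O(\sqrt d)$. Therefore every selected $\omega$ in block $(l,i)$ satisfies
$$\|\omega-\hat\omega_{l,i}\|=O(\delta^2\sqrt d), \tag{16}$$
where $\hat\omega_{l,i}$ is the unit vector along the component of $\varepsilon$ in that block.

*Step 4: the start cycle equalizes the block norms.* Initially $z=Z+O(\sqrt L)$ and $\|\xi\|=O(\sqrt L/\delta)\le\delta^2z$. On cycle 0, each iteration reduces $z$ by a fraction of exact order $\nu\delta^2$. The last two terms of (15) are then $O(\nu\delta^2z)$. The decay of $z$ is much slower than that in (12), so $\|\xi\|=O(n^3\delta^2z)$ throughout this stage. While $z\ge2\sqrt d$, condition (13) holds and (14) excludes the entry edge.

Each iteration reduces one block norm by $O(n\delta^2)$, and that norm is the largest up to $O(\delta^2)$. Consequently, every block that has ever been updated has norm within $O(n\delta^2)$ of the current maximum. The sum of the block norms falls by $(1+o(1))\,3sK/Z$ times the decrease of $z$. So once $z\le2\sqrt d$, the mean $\bar\rho$ has fallen by $(3+o(1))s$ and lies below every initial block norm. The smallest block must then have been updated. Hence all the $\rho_{l,i}$ agree up to $O(n\delta^2)$.

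From then on, $z$ falls by $O(L\delta^2\sqrt d)$ per turn. By (14), the entry edge is taken at a time when
$$z=(1-\eta)\bar\rho+O(n^4\delta^2).$$
Until then $\rho_{l,i}\le(1+2\eta)z$, so (13) has remained valid. Let $m_1$ be the last iteration before entry, and let $\Delta$ be the value of $\eta\bar\rho$ at that time. Thus $\Delta\sim\eta\sqrt d$. Each block of $r_{m_1}$ is within $O(s)$ of the same block of $\varepsilon$, and $w_0$ is unchanged. Therefore
$$\ell_{m_1}=\|r_{m_1}-\varepsilon\|^2=O(L+d+Ks^2)=O(n/\log n).$$

*Step 5: the group cycles fit the noise.* Let $m_2$ be the first iteration with $z<1$. A *visit* is a maximal run of iterations on one cycle $l\ge1$. Put $\zeta=n^8\delta^2=\eta/n^2$. We prove by induction over the iterations up to $m_2$ that (13) holds, together with the following statement.

(V) *Every completed visit lasts at least $n^9/\nu$ iterations, lowers $\rho_l$ by at least $\Delta/2$, and ends with $|\rho_l-z|\le\zeta$ and $\|\xi\|\le\zeta$.*

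Assume both up to the present iteration. The number of visits so far is then $O(N/\eta)$. We derive two estimates.

First, a group iteration lowers $\bar\rho$ and $z$ by the same amount, up to a relative error $O(\delta^2)$. An entry or exit iteration changes them by $O(\nu\delta^2\sqrt d)$. Summing these errors gives
$$\bar\rho-z=\Delta+O(n^4\delta^2). \tag{17}$$

Second, let $y_i$ be the sum of the coefficients $c$ on edge $i$ during a complete or partial visit. Then $\sum_iy_ia_i$ is the decrease of $v$ over that period, which has norm $O(\nu\sqrt d)$. By (11), the $y_i$ differ by $O(\nu\sqrt{Ld})$. Block $i$ of the group loses $\delta^2y_i(1+O(\delta^2))$ in norm. Summing over the visits gives
$$\max_{l,i}|\rho_{l,i}-\rho_l|=O(n^4\delta^2). \tag{18}$$

Now consider the current visit, to group $l$, and let $D$ be the value of $\rho_l-z$ at its beginning. By (V), the mean of a previously visited group is within $\zeta$ of the value of $z$ when its last visit ended. The groups are visited cyclically and $z$ decreases. So at the beginning of the visit all group means are at least $z-\zeta$, and $\rho_l$ is the largest up to $O(\zeta)$. This includes the first round, in which the unvisited groups keep their norms from time $m_1$. By (17),
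$$\Delta-O(\zeta)\le D\le2N\Delta,$$
and no group mean exceeds $z+2N\Delta$.

Apply (15) to the preceding entry or exit iteration. As $\|o'\|\le1/\sqrt2$ and $\vartheta\le2/7$, the visit begins with $\|\xi\|\le\vartheta D/\sqrt2+O(\zeta)\le D/4$. During the visit, the last two terms of (15) are $O(\nu n^4\delta^2)$ by (18). After $j$ iterations, (12) therefore gives
$$\|\xi\|\le\tfrac14D\min\{1,2\exp(-\nu j/n^3)\}+O(n^7\delta^2). \tag{19}$$

At $o_{l,0}$, the value of $g_E$ for the cycle edge minus that for the exit edge is $\rho_l-z+O(n^4\delta^2)$. By (14) and (19), the walk cannot exit while $\rho_l-z\ge2D/3$. Each iteration lowers $\rho_l-z$ by $(1+o(1))\delta^2c/L=O(\nu\delta^2\sqrt d)$. Since $\eta/\delta^2=n^{10}$, reaching $2D/3$ takes more than $n^9/\nu$ iterations. From then on, (19) gives $\|\xi\|=O(n^7\delta^2)$.

The walk passes $o_{l,0}$ every $L$ iterations. So by (14) it exits, unless $m_2$ comes first, at a time when $|\rho_l-z|=O(n^7\delta^2)=o(\zeta)$. This proves (V) for the current visit. Throughout the visit and the exit iteration, all $|\rho_{l',i}-z|$ and $\|\xi\|$ are $O(N\Delta)=o(\nu/n^2)$. This proves (13) and $\rho_{l',i}\ge1/2$, and closes the induction.

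The start cycle takes $O(\log Z/(\nu\delta^2))$ iterations. Each later iteration lowers $z$ by at least $\nu\delta^2/(2K)$. Hence
$$m_2=o\big(n/(\nu\delta^2)\big)=o(n^{14}/\nu^2),$$
and so $m_2\le M$. At time $m_2$ all block norms are at most 2, which gives $RSS_{m_2}=O(K+Ld)=O(n/\log^2n)$.

*Step 6: the trace.* Keep the sequence of selected edges fixed. Delete the term $\mu\omega$ from the selected start predictors, and replace $\omega$ by $\hat\omega_{l,i}$ in the others. By (16), this changes each $H_t$ by $O(\delta^3\sqrt d)$ in operator norm. For $m\le m_2$, it therefore changes $k_m$ by $O(n\nu m_2\delta^3\sqrt d)=o(1)$. We may thus work with the modified predictors.

Let $V$ be the space of vectors $\sum y_{l,i}\hat\omega_{l,i}$ with $\sum_iy_{l,i}=0$ for every $l$, and let $P$ project onto $V$. Let $V'$ be spanned by $U$, $e$ and the $N$ vectors $\sum_i\hat\omega_{l,i}$. The range of $\mathcal B_m$ lies in the orthogonal sum $V\oplus V'$, and $\|\mathcal B_m\|\le2$. Hence
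$$k_m\le2(L+N)+\mathrm{trace}(P\mathcal B_mP). \tag{20}$$

Take a unit vector $y\in V$, and let $u_t$ be the $U$-component of $R_ty$. The start predictors are orthogonal to $y$, so $R_{m_1}y=y$. Afterwards, since $\|R_ty\|\le1$,
$$u_t=(I-\nu aa^T)u_{t-1}+O(\nu\delta).$$
By (12) and the length of the completed visits, $\|u_t\|=O(n^3\delta)$ for all $t\le m_2$.

On cycle $l\ge1$, the predictor $x_i$ of edge $i$ has
$$Px_i=\delta\Big(\hat\omega_{l,i}-L^{-1}\sum_j\hat\omega_{l,j}\Big).$$
These vectors sum to zero, and $\sum_ia_i=0$ is the only linear relation among the $a_i$. So there is a linear map $\Gamma_l:U\to V$ with $Px_i=\Gamma_la_i$ for all $i$. By (11), $\|\Gamma_l\|\le\delta L$.

Each increment of $R_ty$ is a multiple of the selected predictor. Over a complete or partial visit $(t,t']$, the increments therefore telescope:
$$\|P(R_{t'}y-R_ty)\|=\|\Gamma_l(u_{t'}-u_t)\|=O(Ln^3\delta^2).$$
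This bound does not depend on the length of the visit. Exit iterations leave $PR_ty$ unchanged, and the entry iteration changes it by $O(\delta^2)$. There are $O(N/\eta)$ visits, so
$$\|P\mathcal B_my\|=O(NLn^3\delta^2/\eta)=O(n^{-6}).$$
The last term of (20) is thus $o(1)$. Since $2(L+N)\sim2\sqrt n$, this completes the proof of (6).

*Step 7: the stopping rules.* If $\hat m>m_2$, then $RSS_{\hat m}\le RSS_{m_2}=o(n)$. For the rule (2), in any case $RSS_{\hat m}\le RSS_{m_2}+3\gamma\sqrt n=o(n)$.

For $1\le m\le m_2$ we have $\nu/2\le\kappa_1/2\le k_m\le3\sqrt n$, with $\kappa_1$ as in the proof of Proposition 1. In this range, both $RSS_m$ and $\|Y\|^2-RSS_m$ lie between 1 and $n^{O(1)}$. Hence each of $AIC_c-1$, $BIC$, $gMDL$ and (5) is defined there and equals $\log(RSS_m/n)+o(1)$, uniformly in $m$. A minimizer $\hat m\le m_2$ therefore has $RSS_{\hat m}\le(1+o(1))RSS_{m_2}$. For (5), the same holds if $\hat m=0$.

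In every case $\|r_{\hat m}\|^2=o(n)$. Since $\hat F_{\hat m}-f=\varepsilon-r_{\hat m}$ and $\|\varepsilon\|^2/n\to1$ in probability, the theorem follows. □
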